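\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bq}{\bs q}
\newcommand{\bz}{\bs z}
\newcommand{\bx}{\bs x}
\newcommand{\bW}{\bs W}
\newcommand{\bV}{\bs V}
\newcommand{\bI}{\bs I}
\newcommand{\bom}{\bs\omega}
\newcommand{\one}{\bs 1}
\newcommand{\tSI}{\theta_{\rm SI}}
\newcommand{\tCM}{\theta_{\rm CM}}
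\newcommand{\aspec}{\alpha^{\rm alg}_{\rm spec.}}
\newcommand{\mamp}{m_{\rm AMP}}

\title{Beyond the Noise Sensitivity Exponent: Sharp Computational Thresholds\\ for All Activations in Single- and Multi-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise and width can make a feature much harder to find efficiently than to identify statistically. For even activations, Defilippis, Krzakala, Loureiro and Maillard showed that approximate message passing (AMP) needs $\Theta(\lambda^{-\beta_\star})$ samples per dimension in a single-index model with signal-to-noise ratio $\lambda$, and $\Theta(p^{\beta_\star})$ in a committee machine of width $p$. Here $\beta_\star$ is their noise sensitivity exponent. They asked whether the second law holds for all activations. We determine both thresholds for every non-affine activation of polynomial growth, with exact leading constants. The exponents are read off a Newton polygon, built from moments in the first model and from cumulants in the second. The answer to their question is negative: the specialization exponent can be arbitrarily far below $\beta_\star$, arbitrarily far above it, or fractional. Whenever the exponent exceeds one, the overlap of AMP jumps from $o(1)$ to $1-o(1)$ at the threshold. A two-step spectral estimator attains the specialization exponent without side information.
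\end{abstract}

\section{Introduction}

A learner that receives high-dimensional data must first find the few directions on which the labels depend. Gaussian multi-index models,
\begin{equation*}
y=g(\bW^\star\bx),\qquad \bW^\star\in\R^{p\times d},
\end{equation*}
isolate this task. For most link functions it can be solved efficiently from $n=\alpha d$ samples \citep{barbier,troiani,leap}. The remaining issue is the size of $\alpha$, which diverges as the noise or the number of directions grows.

\citet{nse} quantified this divergence for targets built from an \emph{even} activation $\sigma$. Their noise sensitivity exponent (NSE) $\beta_\star$ is the first power of $\sigma(z)$ that correlates with $z^2-1$. They proved that the AMP threshold is $\Theta(\lambda^{-\beta_\star})$ for a single index at low signal-to-noise ratio $\lambda$ (their Theorem~3.2), and $\Theta(p^{\beta_\star})$ for a sum of $p$ units (their Theorem~4.2). For sums of units that are not even, they gave a non-rigorous derivation under a symmetry ansatz. It places the specialization threshold at $\Theta(p)$ if $\beta_\star=1$, and at $\Omega(p^{3/2})$ otherwise. Their Open Question~4.5 asks whether it is always $\Theta(p^{\beta_\star})$.

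We remove the evenness assumption from both theorems and settle that question. Two new effects appear. First, AMP acquires a small overlap at any sample size, and this overlap lets it exploit Hermite components of degree larger than two. Second, in a committee machine AMP may learn the average of the hidden weights long before it can tell them apart. Knowing this average creates some correlations and cancels others, so the threshold can move in either direction relative to $p^{\beta_\star}$.

\section{Setting, definitions, and related works}

\subsection{Target function and algorithm}

We observe $n$ pairs $(\bx_i,y_i)$ with $\bx_i\sim\cN(0,\bI_d)$. The rows $\bs w_k^\star$ of $\bW^\star$ are independent $\cN(0,\bI_d/d)$ vectors. With $\bz=\bW^\star\bx$ and independent noise $\xi\sim\cN(0,1)$, the two models are
\begin{align}
y&=\sqrt\lambda\,\sigma(z)+\xi&&\text{(single-index model, $p=1$)},\label{eq:si}\\
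y&=\frac1{\sqrt p}\sum_{k=1}^p\sigma(z_k)+\sqrt\Delta\,\xi&&\text{(committee machine, $\Delta>0$ fixed)}.\label{eq:cm}
\end{align}
Throughout, $\sigma$ is measurable, polynomially bounded, and not almost everywhere equal to an affine function. Shifting the labels, we take $\E\sigma(z)=0$ for $z\sim\cN(0,1)$. We write $c_l=\E[\sigma(z)\He_l(z)]$, so that $c_l\ne0$ for some $l\ge2$.

\paragraph{High-dimensional limit ---}
We send $n,d\to\infty$ with $n/d\to\alpha$, and afterwards $\lambda\to0$ or $p\to\infty$. For $0\preceq\bq\prec\bI_p$, draw $\bom\sim\cN(0,\bq)$, then $\bz\sim\cN(\bom,\bI_p-\bq)$, and then $y$ from the model. Set
\begin{equation*}
\bs g=(\bI_p-\bq)^{-1}\E[\bz-\bom\mid y,\bom],\qquad \cI(\bq)=\E[\bs g\bs g^\top].
\end{equation*}
The \emph{state evolution} of Bayes-optimal AMP, with Gaussian side information of strength $\eta\ge0$ on $\bW^\star$, is
\begin{equation}\label{eq:se}
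\bq^0=0,\qquad \bq^{t+1}=G\big(\alpha\,\cI(\bq^t)+\eta\bI_p\big),\qquad G(\bs M)=(\bI_p+\bs M)^{-1}\bs M.
\end{equation}
Under regularity conditions on the denoiser $\bs g$, the AMP iterates satisfy $\hat\bW^t\hat\bW^{t\top}\to\bq^t$ and $\hat\bW^t\bW^{\star\top}\to\bq^t$ in probability for each fixed $t$ \citep{aubin,gerbelot,troiani}. As in \citet{troiani} and \citet{nse}, AMP thresholds are defined through this recursion with infinitesimal side information:
\begin{equation*}
\bq_{\rm AMP}=\lim_{\eta\downarrow0}\lim_{t\to\infty}\bq^t .
\end{equation*}
Both limits exist by monotonicity (Lemma~\ref{lem:mono}). In the single-index model we write $\mamp$ for this number.

\subsection{The Newton exponents}

Let $\mu_{j,l}=\E[\sigma(z)^j\He_l(z)]$, and define the formal power series
\begin{equation*}
M_\sigma(t,u)=\sum_{j,l\ge0}\mu_{j,l}\frac{t^ju^l}{j!\,l!},\qquad K_\sigma=\log M_\sigma .
\end{equation*}
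Let $\tilde\sigma(z)=\sigma(z)-c_1z$, and write $K_{\tilde\sigma}=\sum_{j\ge1,l\ge0}\kappa_{j,l}\,t^ju^l/(j!\,l!)$. Thus $\kappa_{j,l}$ is the joint cumulant of $j$ copies of $\tilde\sigma(z)$ and $l$ copies of $z$. With $\min\emptyset=\infty$, put
\begin{equation*}
\beta_l=\min\{j\ge1:\mu_{j,l}\ne0\}\ \ (l\ge1),\qquad b_1=\beta_1,\qquad b_l=\min\{j\ge1:\kappa_{j,l}\ne0\}\ \ (l\ge2).
\end{equation*}
The NSE is $\beta_\star=\beta_2$. For $l\ge2$ we have $\mu_{1,l}=\kappa_{1,l}=c_l$, so $\beta_l=b_l=1$ for some $l\ge2$.

\begin{definition}[Newton exponents]
For $e=(\beta_l)_{l\ge1}$ or $e=(b_l)_{l\ge1}$, let
\begin{equation*}
\vartheta(e)=\min_{l\ge2}\frac{e_l+(l-2)e_1}{l-1},
\end{equation*}
where the term $l=2$ is $e_2$ even if $e_1=\infty$. The exponents of the two models are
\begin{equation*}
\tSI=\vartheta(\beta),\qquad\qquad \tCM=\max\{r,\vartheta(b)\},\quad\text{where}\quad r=\min_{l\ge2}\,(b_l+l-2).
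\end{equation*}
\end{definition}

Geometrically, $\vartheta(e)$ is the height at $l=2$ of the lower convex hull of the points $(l,e_l)$. Our main results are as follows.
\begin{enumerate}
\item In the single-index model, AMP reaches an overlap of order one at the scale $\alpha=\lambda^{-\tSI}$ (Theorem~\ref{thm:si}).
\item In the committee machine, AMP specializes at $\alpha\sim C_{\rm CM}\,p^{\tCM}$, for an explicit constant $C_{\rm CM}$ (Theorem~\ref{thm:cm}).
\end{enumerate}

The constants come from the edge of the hull above $l=2$. Suppose that $e_1\ge2$ and $\vartheta=\vartheta(e)<\infty$. Put $a=e_1-\vartheta$ if $e_1<\infty$, and $a=e_2+1$ otherwise. Since $e_l=1$ for some $l\ge2$, we have $a>0$. The definition of $\vartheta$ gives
\begin{equation}\label{eq:edge}
e_l+a(l-2)\ge\vartheta\qquad\text{for all }l\ge1 .
\end{equation}
Let $\cE$ be the finite set of indices where equality holds. If $e_1<\infty$, it contains $1$ and some $l\ge2$. Otherwise $\cE=\{2\}$. With $\nu=\Delta+\E\tilde\sigma(z)^2$, the \emph{edge polynomial} is
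\begin{equation}\label{eq:Pi}
\Pi(x)=\sum_{l\in\cE}w_lx^{l-1},\qquad
w_l=\frac{\mu_{\beta_l,l}^2}{\beta_l!\,(l-1)!}\ \text{ in model \eqref{eq:si}},\qquad
w_l=\frac{\kappa_{b_l,l}^2}{b_l!\,(l-1)!\,\nu^{b_l}}\ \text{ in model \eqref{eq:cm}}.
\end{equation}

Since $\partial_uK_\sigma(t,0)=\partial_uM_\sigma(t,0)/M_\sigma(t,0)$, this series starts with $\mu_{\beta_1,1}t^{\beta_1}/\beta_1!$. So if $c_1=0$, then $b_1$ is also the first $j$ with $\kappa_{j,1}\ne0$. If $\beta_1=\infty$, the same argument applies to $\partial_u^2K_\sigma(t,0)$, and gives $b_2=\beta_\star$ and $\kappa_{b_2,2}=\mu_{\beta_\star,2}$. In particular, $\tSI=\tCM=\beta_\star$ for even $\sigma$.

\subsection{Examples}

Table~\ref{tab} evaluates our theorems in four cases; the computations are in Appendix~\ref{app:ex}. The last three rows all depart from the NSE scaling.

\begin{table}[h]
\centering
\begin{tabular}{lcll}
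\toprule
Activation (up to centering)&$\beta_\star$&Model&AMP threshold, to leading order\\
\midrule
any $\sigma$ with $c_2\ne0$&$1$&committee&$\nu p/c_2^2$\\
$\operatorname{sign}(z)$&$\infty$&committee&$\big(\tfrac\pi2(1+\Delta)-1\big)p^2$\\
$z+z^2e^{-z^2}$&$2$&committee&$\tfrac{243}{8}\,\nu p^3$\\
$\He_3+\He_4$&$2$&single-index&$\lambda^{-3/2}/288$\\
\bottomrule
\end{tabular}
\caption{Thresholds given by Theorems~\ref{thm:si} and~\ref{thm:cm}.}\label{tab}
\end{table}

\subsection{Further related works}

The closest work is \citet{nse}, whose small-$\lambda$ Taylor expansion we extend from zero overlap to all overlaps. The NSE is applied to hierarchical targets with even activations in \citet{hier}. At fixed $\lambda$ and $p$, weak recovery thresholds are due to \citet{mondelli}, \citet{barbier} and \citet{troiani}, and \citet{kmp} attain the multi-index threshold spectrally. AMP is the usual benchmark because of its optimality among first-order methods \citep{cmw}.

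The principle that learned directions act as additional labels underlies the grand staircase of \citet{troiani}, the generative leap of \citet{leap}, and the easy and hard subspaces of \citet{mw}. Our finite-width formula and our spectral estimator both rest on it. Those works keep the link function fixed, whereas we need the dependence on $p$ and $\lambda$.

Wide committee machines have long been studied with the methods of statistical physics; see \citet{aubin} and \citet{citton}. For the error-function activation at high training temperature $T$, \citet{biehl} predicted that the unspecialized state persists up to $\alpha=4\pi Tp^2$. For $\sigma(z)=\operatorname{erf}(z/\sqrt2)$ one has $c_3^2=1/(4\pi)$, and our constant in \eqref{eq:quad} behaves as $4\pi\Delta$ for large $\Delta$, in agreement with that prediction.

The function $z^2e^{-z^2}$ is an example of \citet{damian}. Our polynomial examples are modelled on the superorthogonal polynomials of \citet{oko}.

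\section{The computational threshold of single-index models at high noise}

If $\sigma$ is not even, AMP typically has positive overlap for every $\alpha>0$. We therefore ask when the overlap stays bounded away from zero as $\lambda\to0$.

\begin{theorem}\label{thm:si}
Consider model \eqref{eq:si} as $\lambda\to0$, and let $\theta=\tSI$.
\begin{enumerate}
\item[(a)] If $c_1\ne0$, then $\theta=1$ and $\mamp=\Theta(\min\{1,\alpha\lambda\})$.
\item[(b)] If $c_1=0$ and $\theta<\infty$, let $C_{\rm SI}=\sup_{x>0}x/\Pi(x)$, and take $\alpha=R\,C_{\rm SI}\lambda^{-\theta}$ with $R>0$ fixed. If $R<1$, then $\mamp\to0$. If $R>1$, then
\begin{equation*}
\liminf\mamp\ge1-1/R\qquad\text{and}\qquad 1-\mamp=O(\lambda^{\theta-1}).
\end{equation*}
\item[(c)] If $\theta=\infty$, then $\mamp\to0$ whenever $\alpha$ is bounded by a power of $1/\lambda$.
\end{enumerate}
When $\beta_1<\infty$, the same statements hold with no side information ($\eta=0$).
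\end{theorem}

For even $\sigma$, part (b) locates the transition at $\beta_\star!\,\mu_{\beta_\star,2}^{-2}\lambda^{-\beta_\star}$, as in \citet{nse}. It adds that the overlap jumps to $1-o(1)$ there if $\beta_\star>1$. In general $\tSI\le\beta_\star$, and Table~\ref{tab} shows that the inequality can be strict.

\section{The specialization transition for arbitrary activations}

Consider model \eqref{eq:cm}. Let $\bs P_\parallel=\one\one^\top/p$ and $\bs P_\perp=\bI_p-\bs P_\parallel$. The recursion \eqref{eq:se} commutes with permutations of the units, so
\begin{equation*}
\bq^t=s^t\bs P_\parallel+m^t\bs P_\perp,\qquad \bq_{\rm AMP}=s_{\rm AMP}\bs P_\parallel+\mamp\bs P_\perp .
\end{equation*}
No symmetry ansatz is involved. By Lemma~\ref{lem:mono}, replacing $\eta\bI_p$ by $\eta\bs H$, for any $\bs H\succ0$, gives the same $\bq_{\rm AMP}$.

\begin{definition}[Specialization threshold]
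$\aspec=\inf\{\alpha:\mamp>0\}$.
\end{definition}

We first compute this threshold at each width. Let $\bz\sim\cN(0,\bI_p)$, let $y$ be given by \eqref{eq:cm}, and let $\zeta\sim\cN(0,1)$ be independent. For $s\in[0,1]$ put
\begin{equation*}
S=\frac{\one\cdot\bz}{\sqrt p},\qquad X=\sqrt s\,S+\sqrt{1-s}\,\zeta,\qquad \chi=\frac{\|\bs P_\perp\bz\|^2}{p-1}-1 .
\end{equation*}
For $s<1$ put also $\psi=(S-\sqrt sX)/(1-s)=S-\sqrt{s/(1-s)}\,\zeta$. Define
\begin{equation*}
A(s)=\E\big[\E[\psi\mid y,X]^2\big],\qquad \Lambda(s)=\E\big[\E[\chi\mid y,X]^2\big].
\end{equation*}

\begin{proposition}\label{prop:finite}
For every $p\ge2$,
\begin{equation}\label{eq:finite}
\aspec=\sup_{0<s\le1}\ \min\Big\{\frac{s}{(1-s)A(s)},\ \frac1{\Lambda(s)}\Big\},
\end{equation}
where $1/0=\infty$ and the first entry is $\infty$ at $s=1$.
\end{proposition}

Our main theorem gives the behavior at large width.

\begin{theorem}\label{thm:cm}
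Let $\theta=\tCM$. If $\theta<\infty$, then, as $p\to\infty$,
\begin{equation*}
\aspec=(1+o(1))\,C_{\rm CM}\,p^{\theta},
\end{equation*}
where, with $w_l$ and $\Pi$ as in \eqref{eq:Pi},
\begin{equation*}
C_{\rm CM}=\begin{cases}
\Big(\sum_{l\ge2:\ b_l+l-2=r}(l-1)w_l\Big)^{-1}&\text{if }b_1\le r,\\[2mm]
\sup_{0<x<1}\min\Big\{\dfrac{x}{(1-x)\Pi(x)},\dfrac1{\Pi'(x)}\Big\}&\text{if }b_1=r+1,\\[3mm]
\sup_{x>0}x/\Pi(x)&\text{if }b_1>r+1.
\end{cases}
\end{equation*}
Moreover, if $\alpha=R\,\aspec$ with $R>1$ fixed, then
\begin{equation*}
\liminf\mamp\ge1-1/R\qquad\text{and}\qquad1-\mamp=O(p^{1-\theta}).
\end{equation*}
If $\theta=\infty$, which happens exactly when $\beta_1=\beta_2=\infty$, then $\aspec$ grows faster than every power of $p$.
\end{theorem}

By the bound on $\mamp$, requiring an overlap that does not vanish with $p$, as \citet{nse} do, leads to the same exponent. For even $\sigma$ we recover their Theorem~4.2, with $C_{\rm CM}=\beta_\star!\,\nu^{\beta_\star}/\mu_{\beta_\star,2}^2$.\footnote{Their Appendix~D, which takes $\E\sigma^2=1$, displays $\sqrt{1+\Delta}$ where we find $(1+\Delta)^{\beta_\star}$. This does not affect their theorem.} For other activations we obtain the answer to their Open Question~4.5.

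\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] If $\beta_\star=1$, then $\aspec\sim\nu p/c_2^2$. If $\beta_\star>1$, then $\tCM\ge2$.
\item[(b)] Every activation with $c_1\ne0$ and $\beta_\star\ge3$ has $\tCM=2$.
\item[(c)] For all integers $2\le k<k'$, some polynomial has $\tCM=k$ and $\beta_\star=k'$.
\item[(d)] For every integer $k\ge3$, some polynomial has $\tCM=k$ and $\beta_\star=2$.
\item[(e)] For every integer $k\ge2$, some polynomial has $\tCM=k+\frac12$.
\end{enumerate}
\end{corollary}

The exponent can also be attained without side information. The next result does not use state evolution.

\begin{theorem}\label{thm:alg}
Assume $\theta=\tCM<\infty$, and let $\varepsilon\in(0,1)$. There is a constant $C_\varepsilon=C(\sigma,\Delta,\varepsilon)$ with the following property. For every large enough $p$, an estimator running in time polynomial in $d$ uses $C_\varepsilon p^\theta d$ samples and returns $\hat\bW\in\R^{p\times d}$ with orthonormal rows such that, with probability $1-o_d(1)$,
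\begin{equation*}
\|\hat\bW\bW^{\star\top}\bs v\|\ge1-\varepsilon\qquad\text{for all unit vectors }\bs v\perp\one .
\end{equation*}
\end{theorem}

\section{Sketch of proofs}

This section is only a guide. Complete proofs are in the appendices.

\subsection{Single-index models}

\textbf{Theorem~\ref{thm:si} --} AMP keeps improving a small overlap $m$ as long as $\alpha\cI(m)>m$. We show that $\cI(m)/m$ behaves like a sum of nonnegative terms of size $\lambda^{\beta_l}m^{l-2}$. The term $l=1$ decreases in $m$, and the terms $l\ge3$ increase. The bottleneck is at $m\asymp\lambda^a$, where the terms on the edge $\cE$ balance (Appendix~\ref{app:si}).

\subsection{Committee machines}

\textbf{Proposition~\ref{prop:finite} --} AMP stays unspecialized if its overlap with the mean direction is trapped below some level $s$, and the transverse directions are stable at that level. These two conditions are the two entries in \eqref{eq:finite} (Appendix~\ref{app:finite}).

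\textbf{Theorem~\ref{thm:cm} --} By exchangeability, $\E[\chi\mid y,X]=\E[z_1^2-1-z_1z_2\mid y,X]$. The term $z_1z_2$ turns moments into cumulants. As Taylor series,
\begin{equation*}
\E[\chi e^{ity+iuX}]=(\partial_u^2K_\sigma)\big(it/\sqrt p,\ i\sqrt s\,u/\sqrt p\big)\ \E[e^{ity+iuX}].
\end{equation*}
All cancellations are contained in the first factor. An Edgeworth expansion of the second factor therefore gives $\Lambda(s)$ with relative error $o(1)$, however high the order of the first surviving term. The same holds for $A(s)$. The three cases of the theorem correspond to a mean direction that is fully, partly, or barely learned at the threshold (Appendix~\ref{app:cm}).

\section{Conclusion}

The NSE is one point of a Newton diagram. It determines the AMP threshold when the activation is even. In general the threshold depends on the lower hull of the diagram, and for committee machines the diagram must be drawn with cumulants.

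\paragraph{Limitations.}
As in \citet{nse}, our lower bounds concern the state evolution of AMP. They are not unconditional bounds on all polynomial-time algorithms. We take $d\to\infty$ first, and we use Gaussian covariates and $\Delta>0$.

\paragraph{Perspectives.}
It would be interesting to treat unequal second-layer weights, where several averages of the hidden weights may be learned before specialization. Another question is how long the fractional exponents persist when $p$ or $1/\lambda$ grows with $d$.

\appendix

\section{Two properties of state evolution}

In the appendices, $c$ and $C$ denote positive constants that do not depend on $\lambda$ or $p$. We write $\phi$ for the standard Gaussian density and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\begin{lemma}\label{lem:mono}
The map $\cI$ is nondecreasing in the positive semidefinite order. Hence $\bq^t$ is nondecreasing in $t$, $\alpha$ and $\eta$, and replacing $\eta\bI_p$ by $\eta\bs H$ with $\bs H\succ0$ does not change $\bq_{\rm AMP}$.
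\end{lemma}
\begin{proof}
Let $\bq\preceq\bq'\prec\bI_p$. Write $\bz=\bom+\bom''+\bs e$, with independent Gaussian summands of covariances $\bq$, $\bq'-\bq$ and $\bI_p-\bq'$. The denoiser at $\bq'$ is $\bs g'=\E[(\bI_p-\bq')^{-1}\bs e\mid y,\bom,\bom'']$. Since
\begin{equation*}
\E[\bs e\mid\bz,\bom,y]=(\bI_p-\bq')(\bI_p-\bq)^{-1}(\bz-\bom),
\end{equation*}
we have $\E[\bs g'\mid y,\bom]=\bs g$. Jensen's inequality gives $\cI(\bq)\preceq\cI(\bq')$. The map $G(\bs M)=\bI_p-(\bI_p+\bs M)^{-1}$ is also nondecreasing, so the other claims follow by induction. For the last one, bound $\bs H$ above and below by multiples of $\bI_p$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\bV,\bs\zeta$ be standard Gaussian vectors of dimension $k$, and let $Y$ be a random vector with $(Y,\bV)$ independent of $\bs\zeta$. For $m\in[0,1)$ put $\bom=m\bV+\sqrt{m(1-m)}\,\bs\zeta$, $\chi=\|\bV\|^2/k-1$ and $\bs g=\E[\bV-\bom\mid Y,\bom]/(1-m)$. Then, for every $T=T(Y)\in L^4$,
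\begin{equation*}
\tfrac1k\E\|\bs g\|^2\ge m\big(2\E[T\chi]-\E[T^2(1+m\chi)]\big).
\end{equation*}
\end{lemma}
\begin{proof}
Expand $\E\|\bs g-T\bom\|^2\ge0$. Averaging over $\bs\zeta$ turns $\bom\cdot(\bV-\bom)/(1-m)$ into $km\chi$, and $\|\bom\|^2$ into $km(1+m\chi)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:si}}\label{app:si}

\begin{lemma}\label{lem:si}
Fix an integer $L\ge1$ and $m_0<1$, and let $N=12L$. Uniformly in $m\in[0,m_0]$, as $\lambda\to0$,
\begin{equation}\label{eq:siexp}
\cI(m)=(1+o(1))\sum_{j=1}^N\sum_{l\ge1}\frac{\mu_{j,l}^2\,\lambda^jm^{l-1}}{j!\,(l-1)!}+O(\lambda^L).
\end{equation}
\end{lemma}
\begin{proof}
Write $\omega=\sqrt mX$ with $X=\sqrt m\,z+\sqrt{1-m}\,\zeta$, and let $U=(z-\omega)/(1-m)=z-\sqrt{m/(1-m)}\,\zeta$. Then $\cI(m)=\|\E[U\mid y,X]\|_2^2$, and $\E[U\mid y,X]=f_U/f$, where
\begin{equation*}
f(y,X)=\E[\phi(y-\sqrt\lambda\sigma(z))\mid X],\qquad f_U(y,X)=\E[U\phi(y-\sqrt\lambda\sigma(z))\mid X].
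\end{equation*}
Let $\Omega=\{y^2+X^2\le10L\log(1/\lambda)\}$. Its complement has standard Gaussian measure $\lambda^{5L}$. The event $\sqrt\lambda|\sigma(z)|>1$ has probability smaller than any power of $\lambda$, so $\Pr((y,X)\notin\Omega)=O(\lambda^{4L})$. As $\|U\|_4\le C$, the region $\Omega^c$ contributes $O(\lambda^L)$ to $\|\E[U\mid y,X]\|_2$.

The derivatives of $\phi$ are bounded, so $\phi(y-h)=\phi(y)\sum_{j=0}^N\He_j(y)h^j/j!+O(|h|^{N+1})$ uniformly in $y$ and $h$. On $\Omega$ we have $\phi(y)\ge c\lambda^{5L}$, and the conditional moments of $U$ and $\sigma(z)$ given $X$ are bounded by powers of $\log(1/\lambda)$. Also $\E[U\mid X]=0$. Therefore, uniformly on $\Omega$,
\begin{equation*}
f=(1+o(1))\phi(y),\qquad f_U=\phi(y)\big(H+O(\lambda^L)\big),\qquad H=\sum_{j=1}^N\frac{\lambda^{j/2}}{j!}\He_j(y)\,\E[U\sigma^j\mid X].
\end{equation*}
Under the standard Gaussian measure on $\R^2$, $H$ is bounded in $L^4$, so $\Omega^c$ contributes $O(\lambda^L)$ to its $L^2$ norm $\|H\|$. Hence $\sqrt{\cI(m)}=(1+o(1))\|H\|+O(\lambda^L)$.

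Finally, $\E[Ue^{uX-u^2/2}\mid z]=(z-\sqrt mu)e^{\sqrt muz-mu^2/2}$. Comparing coefficients gives $\E[U\He_{l-1}(X)\mid z]=m^{(l-1)/2}\He_l(z)$. By Parseval's identity, $\|H\|^2$ is the double sum in \eqref{eq:siexp}.
\end{proof}

Since $\mu_{j,l}^2\le l!\,\E\sigma^{2j}$, the terms of \eqref{eq:siexp} with $l>l_0$ sum to $O(m^{l_0})$. We take $L$ large enough below. By Lemma~\ref{lem:mono} and induction in \eqref{eq:se}, for $\bar m\in(0,1)$,
\begin{equation}\label{eq:barrier}
\alpha\cI(\bar m)<\bar m\quad\Longrightarrow\quad\mamp\le\bar m .
\end{equation}

\paragraph{Parts (a) and (c).}
If $c_1\ne0$, then $c\lambda\le\cI(m)\le C\lambda$ on $[0,1/2]$. The first iterate and \eqref{eq:barrier} give (a). If $\theta=\infty$, then $\beta_1=\beta_2=\infty$. Thus $\cI(\lambda^k)=O(\lambda^{2k})$ for every $k$, and \eqref{eq:barrier} gives (c).

\paragraph{Part (b), $R<1$.}
Choose $x>0$ with $RC_{\rm SI}<x/\Pi(x)$, and put $\bar m=\lambda^ax$. In $\cI(\bar m)/\bar m$, the term $(j,l)$ carries the factor $\lambda^{j+a(l-2)}$. By \eqref{eq:edge}, $\lambda^{-\theta}\cI(\bar m)/\bar m\to\Pi(x)/x$. So \eqref{eq:barrier} applies for small $\lambda$, and $\mamp\le\lambda^ax$.

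\paragraph{Part (b), $R>1$.}
Fix $m_0\in(1-1/R,1)$. We claim that, uniformly on $[0,m_0]$,
\begin{equation}\label{eq:silower}
\cI(m)\ge(1-o(1))\,\lambda^\theta m/C_{\rm SI}.
\end{equation}
If $\beta_1<\infty$, keep only the terms $(\beta_l,l)$ with $l\in\cE$ in \eqref{eq:siexp}. The term $l=1$ absorbs the additive error. These terms sum to $\lambda^{\theta+a}\Pi(m\lambda^{-a})\ge\lambda^\theta m/C_{\rm SI}$.

If $\beta_1=\infty$, then $\theta=\beta_2$ and $C_{\rm SI}=1/w_2$. Apply Lemma~\ref{lem:test} with $k=1$ and $T=\lambda^{\theta/2}\mu_{\theta,2}\He_\theta(y)/\theta!$. Since $\E\He_j(h+\xi)=h^j$, we have $\E[T\chi]=w_2\lambda^\theta$. Since $y\to\xi$ in every $L^q$, we have $\E[T^2(1+m\chi)]=(1+o(1))w_2\lambda^\theta$. This proves \eqref{eq:silower}.

Now let $\eta>0$, or let $\eta=0$ and $\beta_1<\infty$. Then $m=\lim_tm^t$ is positive. If $m\le m_0$, passing to the limit in $m^{t+1}/(1-m^{t+1})\ge\alpha\cI(m^t)$ and using \eqref{eq:silower} gives $1/(1-m)\ge(1-o(1))R$. So in all cases $m\ge1-1/R-o(1)$, uniformly in $\eta$.

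In particular, for small $\lambda$ the iterates eventually exceed $m_1=(1-1/R)/2$. The terms $j=1$ of \eqref{eq:siexp} give $\cI(m_1)\ge c\lambda$. Therefore $1-m\le1/(c\alpha\lambda)=O(\lambda^{\theta-1})$.\qed

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

In this section $p$ is fixed. For $\bq=s\bs P_\parallel+m\bs P_\perp$ we can realize $\bom$ as $\sqrt{s/p}\,X\one+\bom_\perp$, where
\begin{equation*}
\bV=\bs P_\perp\bz,\qquad\bom_\perp=m\bV+\sqrt{m(1-m)}\,\bs\zeta_\perp,
\end{equation*}
and $\bs\zeta_\perp$ is an independent standard Gaussian vector of $\one^\perp$. By permutation symmetry, $\cI(\bq)=A(s,m)\bs P_\parallel+B(s,m)\bs P_\perp$, with
\begin{equation*}
A(s,m)=\|\E[\psi\mid y,X,\bom_\perp]\|_2^2,\qquad B(s,m)=\frac{\E\|\E[\bV-\bom_\perp\mid y,X,\bom_\perp]\|^2}{(p-1)(1-m)^2}.
\end{equation*}
Note that $A(s,0)=A(s)$. The recursion becomes
\begin{equation}\label{eq:se2}
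\frac{s^{t+1}}{1-s^{t+1}}=\alpha A(s^t,m^t)+\eta,\qquad\frac{m^{t+1}}{1-m^{t+1}}=\alpha B(s^t,m^t)+\eta .
\end{equation}
Both $A$ and $B$ are nondecreasing in each variable. The formula for $B$ also makes sense at $s=1$, and $B(s,m)\le B(1,m)$ by Jensen's inequality.

Put $h_s=\E[\chi\mid y,X]$. Given $(y,X)$, the coordinates of $\bz$ are exchangeable. Hence
\begin{equation}\label{eq:exch}
\E[\bV\mid y,X]=0,\qquad\E[\bV\bV^\top\mid y,X]=(1+h_s)\bs P_\perp .
\end{equation}

\paragraph{Step 1: small $m$.}
We show that, for fixed $s$ and as $m\downarrow0$,
\begin{equation}\label{eq:lin}
A(s,m)\to A(s)\quad(s<1),\qquad B(s,m)/m\to\Lambda(s)\quad(s\le1).
\end{equation}
Observing $\bom_\perp$ is equivalent to observing $\bs O=\sqrt\gamma\,\bV+\bs\zeta_\perp$, with $\gamma=m/(1-m)$. By Bayes' rule, this reweights the conditional law of $\bz$ given $(y,X)$ by the factor $\exp(\sqrt\gamma\,\bs O\cdot\bV-\gamma\|\bV\|^2/2)\le e^{\|\bs O\|^2/2}$. By dominated convergence, $\E[P(\bz)\mid y,X,\bs O]\to\E[P(\bz)\mid y,X]$ almost surely as $\gamma\to0$, for every polynomial $P$. These variables are bounded in every $L^q$, so they also converge in every $L^q$. This proves the first limit.

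For the second we use a standard identity (\citealp[Proposition~9]{guo}; for vectors, \citealp{pp}). If $\bV$ has finite moments and $\bs O$ is $\sqrt\gamma\,\bV$ plus independent standard Gaussian noise, then for $\gamma>0$
\begin{equation*}
\frac{d}{d\gamma}\E\operatorname{Tr}\operatorname{Cov}(\bV\mid\bs O)=-\E\operatorname{Tr}\big[\operatorname{Cov}(\bV\mid\bs O)^2\big].
\end{equation*}
Apply it conditionally on $(y,X)$ and integrate in $\gamma$. With the convergence just proved, \eqref{eq:exch} and $\E h_s=0$, we get
\begin{equation*}
\operatorname{mmse}(\gamma):=\E\operatorname{Tr}\operatorname{Cov}(\bV\mid y,X,\bs O)=(p-1)\big[1-\gamma(1+\Lambda(s))+o(\gamma)\big].
\end{equation*}
By Pythagoras' theorem,
\begin{equation*}
(p-1)(1-m)^2B(s,m)=\E\|\bV-\bom_\perp\|^2-\operatorname{mmse}(\gamma)=(p-1)(1-m)-\operatorname{mmse}(\gamma).
\end{equation*}
This proves \eqref{eq:lin}.

\paragraph{Step 2: dependence on $s$.}
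Using an independent Brownian bridge, build a Brownian motion $(Z_s)_{s\le1}$ with $Z_1=S$, and take $X=Z_s/\sqrt s$. The law of $\bz$ given $(y,Z_s)$ is the same as its law given $(y,(Z_u)_{u\le s})$. This filtration is left-continuous, because $Z$ has continuous paths. By martingale convergence, $h_s$ and $\E[S\mid y,Z_s]$ are left-continuous in every $L^q$. So $A$ and $\Lambda$ are left-continuous. Since $h_s$ is a martingale, $\Lambda$ is nondecreasing.

\paragraph{Step 3: below the threshold.}
Let $\alpha^\circ$ be the right side of \eqref{eq:finite}, and let $\alpha<\alpha^\circ$. Choose $\bar s$ at which both entries exceed $\alpha$. By \eqref{eq:lin}, for every small $\bar m>0$ and then every small $\eta$,
\begin{equation*}
\alpha B(\bar s,\bar m)+\eta<\bar m,\qquad\text{and, if }\bar s<1,\qquad\alpha A(\bar s,\bar m)+\eta<\frac{\bar s}{1-\bar s}.
\end{equation*}
Induction in \eqref{eq:se2} gives $s^t\le\bar s$ and $m^t\le\bar m$. Hence $\mamp=0$.

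\paragraph{Step 4: above the threshold.}
Let $\alpha>\alpha^\circ$ and $\eta>0$. The iterates increase to a limit $(s,m)\in(0,1]^2$. If $s<1$, then \eqref{eq:se2} and Step~2 give $s/(1-s)\ge\alpha A(s)$. So, whether or not $s=1$, the first entry of \eqref{eq:finite} at $s$ exceeds $\alpha^\circ$. The second entry is therefore at most $\alpha^\circ$.

Lemma~\ref{lem:test} with $T=h_{s^t}$ gives $B(s^t,m^t)\ge m^t(\Lambda(s^t)-m^t\E h_{s^t}^3)$. Passing to the limit in \eqref{eq:se2}, we obtain
\begin{equation}\label{eq:escape}
\frac1{1-m}\ge\alpha\big(\Lambda(s)-m\,\E h_s^3\big),\qquad\Lambda(s)\ge\frac1{\alpha^\circ}.
\end{equation}
Since $\E|h_s|^3\le\E|\chi|^3$ and $\alpha>\alpha^\circ$, this bounds $m$ below by a positive number that does not depend on $\eta$. Hence $\mamp>0$.\qed

\section{Proof of Theorem~\ref{thm:cm}}\label{app:cm}

\subsection{Large-$p$ expansion}

The covariance matrix of $(y,X)$ is
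\begin{equation*}
\Sigma_s=\begin{pmatrix}\Delta+\E\sigma^2&\sqrt s\,c_1\\ \sqrt s\,c_1&1\end{pmatrix},\qquad\det\Sigma_s\ge\Delta .
\end{equation*}
Let $\phi_s$ be the density of $\cN(0,\Sigma_s)$. For a real polynomial $Q$ in two variables, set $|Q|_s^2=\int(Q(-\nabla)\phi_s)^2/\phi_s$. On polynomials of bounded degree these are norms. They depend continuously on $s\in[0,1]$, and so they are uniformly equivalent.

Put $U_1=\psi/\sqrt p$ and $U_2=\chi$. Fix an integer $L\ge1$, and let $N=12L$. For $k=1,2$, let $Q_k(t,u)$ be the truncation at total degree $N$ of $(\partial_u^kK_\sigma)(t/\sqrt p,\sqrt s\,u/\sqrt p)$.

\begin{lemma}\label{lem:edge}
Fix $s_0\in[1/2,1)$. As $p\to\infty$, uniformly in $s\in[0,s_0]$ for $k=1$ and in $s\in[0,1]$ for $k=2$,
\begin{equation*}
\|\E[U_k\mid y,X]\|_2=(1+o(1))|Q_k|_s+O(p^{-L}),\qquad\|\E[U_k\mid y,X]\|_1\ge c|Q_k|_s-O(p^{-L}).
\end{equation*}
\end{lemma}

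\begin{proof}
We follow the Fourier proof of the local Edgeworth expansion \citep{br}.

\emph{Exact transforms.} Let $\varphi(t,u)=\E e^{it\sigma(z)+iuz}$, and let $D$ be $-i$ times the derivative in its second argument. For $\tau=(t,u)$ put $(t',u')=(t,\sqrt s\,u)/\sqrt p$ and $\Gamma=e^{-\Delta t^2/2-(1-s)u^2/2}$. Let $\hat f=\E e^{ity+iuX}$ and $\hat f_k=\E[U_ke^{ity+iuX}]$. We have
\begin{equation*}
\chi=\frac1p\sum_iz_i^2-\frac1{p(p-1)}\sum_{i\ne j}z_iz_j-1 .
\end{equation*}
With $\varphi$ and its derivatives evaluated at $(t',u')$, independence gives
\begin{equation}\label{eq:transforms}
\hat f=\varphi^p\,\Gamma,\qquad\hat f_1=(D\varphi-iu'\varphi)\,\varphi^{p-1}\Gamma,\qquad\hat f_2=\big(\varphi D^2\varphi-(D\varphi)^2-\varphi^2\big)\varphi^{p-2}\,\Gamma .
\end{equation}

\emph{Large frequencies.} Let $\mathcal R=\{|t|\le p^{1/20},\ |u|\le p^{1/10}\}$. We claim that the absolute integrals of the relevant transforms over $\mathcal R^c$ are smaller than every power of $1/p$. For $s\le s_0$ this holds because all three are bounded by $C(1+|u|)\Gamma$.

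For $s>s_0$ it suffices to bound $\int_{\mathcal R^c}|\varphi|^{p-2}\Gamma$. The function $\varphi(t',\cdot)$ is the Fourier transform of $\phi e^{it'\sigma}$, so Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\int|\varphi(t',u')|^2\,du\le C\sqrt p .
\end{equation}
Together with the factor $e^{-\Delta t^2/2}$, this handles $|t|>p^{1/20}$.

Now suppose that $|t|\le p^{1/20}$ and $|u|>p^{1/10}$. Then $\delta=\min\{|u'|,1\}\ge p^{-2/5}/2$, while $|t'|\le p^{-9/20}=o(\delta)$. Since $\E\sigma=0$, we have $|\E[\sigma e^{iu'z}]|\le C\delta$. Expanding $e^{it'\sigma}$ gives, for large $p$,
\begin{equation*}
|\varphi|\le e^{-u'^2/2}+C|t'|\delta+Ct'^2\le1-\delta^2/4 .
\end{equation*}
So $|\varphi|^{p-4}\le e^{-cp^{1/5}}$, and \eqref{eq:planch} proves the claim. In particular the transforms are integrable. Thus $(y,X)$ has a density $f$, and $\hat f_k$ is the transform of $f_k=f\,\E[U_k\mid y,X]$.

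\emph{Small frequencies.} Near the origin, $\log\varphi(t,u)+u^2/2$ is smooth and has Taylor series $K_\sigma(it,iu)$. On $\mathcal R$ we have $(t',u')\to0$, and \eqref{eq:transforms} reads $\hat f_1=(D\log\varphi-iu')\hat f$ and $\hat f_2=(D^2\log\varphi-1)\hat f$. Therefore
\begin{equation*}
\hat f_k=\big[Q_k(i\tau)+O(p^{-N/2}|\tau|^{N+1})\big]\hat f .
\end{equation*}
Moreover, $\log\hat f+\tau^\top\Sigma_s\tau/2=O(p^{-1/2}|\tau|^3)=o(1)$ on $\mathcal R$. Taylor expansion of this quantity, and then of its exponential, gives
\begin{equation*}
\hat f=e^{-\tau^\top\Sigma_s\tau/2}\big[1+p^{-1/2}J(i\tau)+O\big(p^{-N/2}(1+|\tau|)^C\big)\big].
\end{equation*}
Here $J$ is a real polynomial with $J(0)=0$, whose degree and coefficients are bounded uniformly in $p$ and $s$. Let $F=(1+p^{-1/2}J(-\nabla))\phi_s$, so that $\int F=1$. Fourier inversion gives, uniformly on $\R^2$,
\begin{equation}\label{eq:sup}
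f=F+O(p^{-6L}),\qquad f_k=Q_k(-\nabla)F+O(p^{-6L}).
\end{equation}

\emph{Norms.} Let $\Omega=\{x\in\R^2:x^\top\Sigma_s^{-1}x\le10L\log p\}$. This set has area $O(\log p)$, and $\phi_s\ge cp^{-5L}$ on it. Also $\int_{\Omega^c}\phi_s=p^{-5L}$. By \eqref{eq:sup}, $f=(1+o(1))\phi_s$ uniformly on $\Omega$, and
\begin{equation*}
\Pr((y,X)\notin\Omega)=1-\int_\Omega f=\int_{\Omega^c}F+O(p^{-6L}\log p)=O(p^{-4L}).
\end{equation*}
Since $\|U_k\|_4\le C$, the region $\Omega^c$ contributes $O(p^{-L})$ to $\|\E[U_k\mid y,X]\|_2$. The region $\Omega$ contributes
\begin{equation*}
\Big(\int_\Omega\frac{f_k^2}{f}\Big)^{1/2}=(1+o(1))\Big(\int_\Omega\frac{(Q_k(-\nabla)F)^2}{\phi_s}\Big)^{1/2}+O(p^{-L}).
\end{equation*}
By equivalence of norms in finite dimension, $|QJ|_s\le C|Q|_s$ and $\int_{\Omega^c}(Q(-\nabla)\phi_s)^2/\phi_s=o(1)|Q|_s^2$, uniformly over $s$ and over $Q$ of degree at most $N$. This proves the first statement.

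For the second, use $\|\E[U_k\mid y,X]\|_1\ge\int_\Omega|f_k|$ and the same estimates. The map $Q\mapsto\int|Q(-\nabla)\phi_s|$ is another norm, uniformly equivalent to $|\cdot|_s$.
\end{proof}

If $c_1=0$, then $\Sigma_s=\operatorname{diag}(\nu,1)$. The monomials $t^ju^l$ are then orthogonal for $|\cdot|_s$, with squared norms $j!\,l!\,\nu^{-j}$. In this case Lemma~\ref{lem:edge} gives
\begin{align}
A(s)&=(1+o(1))\sum_{\substack{j\ge1,\ l\ge1\\ j+l\le N+1}}\frac{\kappa_{j,l}^2\,s^{l-1}}{j!\,(l-1)!\,\nu^j\,p^{j+l-2}}+O(p^{1-L}),\label{eq:A}\\
\Lambda(s)&=(1+o(1))\sum_{\substack{j\ge1,\ l\ge2\\ j+l\le N+2}}\frac{\kappa_{j,l}^2\,s^{l-2}}{j!\,(l-2)!\,\nu^j\,p^{j+l-2}}+O(p^{-L}).\label{eq:Lam}
\end{align}
From now on $L$ is a large enough constant.

\subsection{Location of the threshold}

Suppose that $2\le b_1<\infty$. Then $a=\max_{l\ge2}(b_1-b_l)/(l-1)$, so $a-1$ has the sign of $b_1-(r+1)$. Also $\vartheta(b)=\min_{l\ge2}(b_l+a(l-2))$ by \eqref{eq:edge}. Therefore
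\begin{equation*}
\theta=r\quad\text{if }b_1\le r+1,\qquad\qquad\theta=\vartheta(b)\quad\text{if }b_1\ge r+1 .
\end{equation*}
This remains true if $b_1=1$, where $\vartheta(b)=1$, and if $b_1=\infty$, where $\vartheta(b)=b_2\ge r$.

\paragraph{The case $b_1\le r$.}
At $s=1$ we have $X=S$, and $y-c_1S$ is the label generated by $\tilde\sigma$. So $\Lambda(1)$ is the same for $\sigma$ and $\tilde\sigma$. Applying \eqref{eq:Lam} to $\tilde\sigma$ gives $p^r\Lambda(1)\to1/C_{\rm CM}$.

The series $\partial_u^2K_\sigma$ is nonzero, because $c_l\ne0$ for some $l\ge2$. Let $Q$ be its lowest homogeneous part, of degree $r'$. For every sequence $s_p\to1$, Lemma~\ref{lem:edge} gives $p^{r'}\Lambda(s_p)\to|Q|_1^2>0$. Taking $s_p=1$ identifies $r'$ and the limit. Hence
\begin{equation}\label{eq:near1}
p^r\Lambda(s_p)\to1/C_{\rm CM}\qquad\text{whenever }s_p\to1 .
\end{equation}
Since $\partial_uK_\sigma(t,0)$ starts at degree $b_1$, Lemma~\ref{lem:edge} also gives $A(s)\ge A(0)\ge cp^{1-b_1}\ge cp^{1-r}$. So the first entry of \eqref{eq:finite} is $O(p^{r-1/2})$ for $s\le1-p^{-1/2}$. Since $\Lambda$ is nondecreasing,
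\begin{equation*}
\frac1{\Lambda(1)}\le\aspec\le\max\Big\{Cp^{r-1/2},\ \frac1{\Lambda(1-p^{-1/2})}\Big\}.
\end{equation*}
Now \eqref{eq:near1} gives the result.

\paragraph{The cases $b_1\ge r+1$, with $\theta<\infty$.}
Here $c_1=0$. Substitute $s=p^{1-a}x$. If $b_1=r+1$, then $a=1$, and we let $I=(0,1)$. Otherwise $a>1$, and we let $I=(0,\infty)$. In both $A(s)/s$ and $\Lambda(s)$, the term $(j,l)$ carries the factor $p^{-j-a(l-2)}x^{l-2}$. By \eqref{eq:edge}, \eqref{eq:A} and \eqref{eq:Lam}, locally uniformly on $I$,
\begin{equation}\label{eq:scaled}
p^\theta A(s)/s\to\Pi(x)/x,\qquad p^\theta\Lambda(s)\to\Pi'(x).
\end{equation}
So $p^{-\theta}$ times the minimum in \eqref{eq:finite} converges locally uniformly on $I$. The limit is $\min\{x/((1-x)\Pi),1/\Pi'\}$ if $a=1$, and $\min\{x/\Pi,1/\Pi'\}$ if $a>1$.

The supremum of this limit is $C_{\rm CM}$. For $a=1$ this is the definition. For $a>1$ and $\deg\Pi=1$, it follows from $x/\Pi\le1/\Pi'$. For $a>1$ and $\deg\Pi\ge2$, we have $\Pi(0)>0$, so $x/\Pi$ has an interior maximum, at which $x/\Pi=1/\Pi'$. Therefore $\liminf p^{-\theta}\aspec\ge C_{\rm CM}$.

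For the upper bound it remains to treat sequences $x_p$ that tend to an endpoint of $I$.
\begin{itemize}
\item Let $x_p$ tend to the right endpoint. By monotonicity of $\Lambda$ and \eqref{eq:scaled}, the second entry of \eqref{eq:finite} is at most $(\inf_I1/\Pi'+o(1))p^\theta$. If $a=1$, this infimum is $1/\Pi'(1)\le C_{\rm CM}$. If $a>1$, it is $0$ when $\deg\Pi\ge2$, and $1/w_2=C_{\rm CM}$ when $\deg\Pi=1$.
\item Let $x_p\to0$ and $b_1<\infty$. Since $A(s)\ge A(0)\ge cp^{1-b_1}$, the first entry is $O(x_pp^{b_1-a})=o(p^\theta)$.
\item Let $x_p\to0$ and $b_1=\infty$. The second entry is at most $1/\Lambda(0)\sim p^\theta/w_2=C_{\rm CM}p^\theta$.
\end{itemize}

\paragraph{The case $\theta=\infty$.}
This means $b_1=b_2=\infty$, or equivalently $\beta_1=\beta_2=\infty$. For any $k>1$, take $s=p^{1-k}$ in \eqref{eq:A} and \eqref{eq:Lam}. Both $A(s)/s$ and $\Lambda(s)$ are $O(p^{-k})$, so $\aspec\ge cp^k$.

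\subsection{The overlap above the threshold}

Let $\alpha=R\,\aspec$ and $\eta>0$, and let $(s,m)$ be the limit of \eqref{eq:se2}. We have $\|h_s\|_q\le\|\chi\|_q\le C_qp^{-1/2}$. Splitting according to whether $|h_s|\le p^{-1/4}$ gives, for every $k$,
\begin{equation*}
\E|h_s|^3\le p^{-1/4}\Lambda(s)+p^{k/4}\E|h_s|^{3+k}\le p^{-1/4}\Lambda(s)+O(p^{-k/4}).
\end{equation*}
Take $k>4\theta$. Then \eqref{eq:escape} gives $1/(1-m)\ge(1-o(1))R$, uniformly in $\eta$. This is the first bound on $\mamp$.

For large $p$, the iterates $m^t$ therefore eventually exceed $m_1=(1-1/R)/2$, and so $1-m\le1/(\alpha B(0,m_1))$. It remains to show that $B(0,m_1)\ge c/p$.

Take $\bq=m_1\bs P_\perp$. Each $\omega_i$ has variance $\rho=m_1(1-1/p)$, and distinct coordinates have correlation $-1/(p-1)$. Let $\sigma_\rho(x)=\E\sigma(x+\sqrt{1-\rho}\,\zeta)$. Differentiating the Gaussian density of $\bz$ given $\bom$ yields
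\begin{equation*}
\E[yg_i\mid\bom]=\partial_{\omega_i}\E[y\mid\bom]=p^{-1/2}\sigma_\rho'(\omega_i).
\end{equation*}
Choose $l\ge2$ with $c_l\ne0$, and let $T=y\,\He_{l-1}(\omega_1/\sqrt\rho)$. Gaussian integration by parts gives
\begin{equation*}
\E[T(g_1-g_2)]=p^{-1/2}c_l\,\rho^{(l-1)/2}\Big[1-\Big(\frac{-1}{p-1}\Big)^{l-1}\Big].
\end{equation*}
Since $\E T^2\le C$ and $\E(g_1-g_2)^2=2B(0,m_1)$, the Cauchy--Schwarz inequality finishes the proof.\qed

\section{Examples, and proof of Corollary~\ref{cor}}\label{app:ex}

\paragraph{Parts (a) and (b).}
We have $r=1$ if and only if $c_2\ne0$. In that case $\theta=1$, and $\Pi$ has degree one whenever it is defined. All three formulas then give $C_{\rm CM}=1/w_2=\nu/c_2^2$. Otherwise $\theta\ge r\ge2$. This proves (a).

Since $\tilde\sigma$ has no constant or linear Hermite component, $\kappa_{2,2}=\E[\tilde\sigma^2\He_2]$. Using $z\He_2=\He_3+2z$, we get
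\begin{equation}\label{eq:k22}
\mu_{2,2}=\kappa_{2,2}+2c_1c_3+2c_1^2 .
\end{equation}
If $c_1\ne0$, $c_2=0$ and $(c_3,\kappa_{2,2})\ne(0,0)$, then $b_1=1$ and $r=2$. Hence
\begin{equation}\label{eq:quad}
\aspec\sim\Big(\frac{c_3^2}{\nu}+\frac{\kappa_{2,2}^2}{2\nu^2}\Big)^{-1}p^2 .
\end{equation}
If $c_1\ne0$ and $\beta_\star\ge3$, then $c_2=\mu_{2,2}=0$. By \eqref{eq:k22}, $c_3$ and $\kappa_{2,2}$ cannot both vanish. This proves (b).

\paragraph{Table~\ref{tab}.}
For the sign function, every power is odd or constant, so $\beta_\star=\infty$. Here $c_1=-c_3=\sqrt{2/\pi}$, and $\kappa_{2,2}=0$ by \eqref{eq:k22}. Apply \eqref{eq:quad} with $\nu=\Delta+1-2/\pi$.

For $z+z^2e^{-z^2}$, the function $\tilde\sigma$ is even, and $\E[z^{2j}e^{-jz^2}\He_2(z)]=0$ for every $j$. Hence $b_2=b_3=\infty$. Also $c_4=-4/(9\sqrt3)$, so $r=3$ and $1/C_{\rm CM}=c_4^2/(2\nu)$. By \eqref{eq:k22}, $\mu_{2,2}=2$, so $\beta_\star=2$.

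For $\He_3+\He_4$, we have $c_1=c_2=0$, $c_3=6$, $\mu_{2,1}=48$ and $\mu_{2,2}=228$. So $\tSI=3/2$, $\Pi(x)=1152+18x^2$ and $C_{\rm SI}=1/288$.

\paragraph{Parts (c), (d) and (e).}
We first show that any finite pattern of vanishing moments occurs. Write $[N]=\{1,\dots,N\}$.

\begin{lemma}\label{lem:pattern}
For every $N\ge2$ and $\mathcal S\subseteq[N]^2$, there is a centered polynomial $\sigma$ with $\{(j,l)\in[N]^2:\mu_{j,l}\ne0\}=\mathcal S$.
\end{lemma}
\begin{proof}
Lyapunov's theorem states that a nonatomic finite measure with values in a finite-dimensional space has convex range. Applying it repeatedly, we split $\R$ into Borel sets $E_1,\dots,E_N$ with $\E[1_{E_i}\He_l]=\delta_{l0}/N$ for $0\le l\le N$. Let $\sigma_0$ be constant on each $E_i$, with $N$ distinct values that sum to zero.

The map $\mathcal M:\sigma\mapsto(\mu_{j,l})_{1\le j\le N,\,0\le l\le N}$ is continuously differentiable on the Gaussian space $L^{2N}$. At $\sigma_0$, the entry $\mu_{1,0}$ and all entries with $l\ge1$ vanish.

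The differential at $\sigma_0$ is onto, because the functions $\sigma_0^{j-1}\He_l$ are linearly independent. Indeed, suppose that $\sum_j\sigma_0^{j-1}P_j=0$ almost everywhere, with polynomials $P_j$. Each $E_i$ has positive measure, so restricting to it gives a polynomial identity. Inverting a Vandermonde matrix then gives $P_j=0$ for all $j$.

Polynomials are dense in $L^{2N}$, so the differential is bijective on some finite-dimensional space $\mathcal V$ of polynomials. Take a polynomial $\sigma_1$ close to $\sigma_0$. Take also a target close to $\mathcal M(\sigma_0)$, with $\mu_{1,0}=0$ and with the required pattern. By the implicit function theorem, there is $\delta\in\mathcal V$ for which $\mathcal M(\sigma_1+\delta)$ equals the target.
\end{proof}

We apply the lemma with $N$ large and $(1,1)\notin\mathcal S$, so that $c_1=0$. Expand $\log(M_\sigma(t,u)/M_\sigma(t,0))$. For $(j,l)\in[N]^2$, this shows that $\kappa_{j,l}\ne0$ is possible only if $(j-j',l)$ is a sum of elements of $\mathcal S$ for some $j'\ge0$.

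For (c), take $\mathcal S=\{(k,1),(k',2),(1,k+1)\}$. Then $\beta_\star=k'$, $b_1=k$ and $b_{k+1}=1$. Any sum of two or more elements of $\mathcal S$ has $j+l-2\ge2k$. So $r=k$ and $\tCM=k$.

For (d), take $\tilde\sigma$ with pattern $\mathcal S=\{(1,k+1)\}$, and let $\sigma=z+\tilde\sigma$. Then $b_1=1$ and $r=k$, so $\tCM=k$. Also $c_2=0$, and \eqref{eq:k22} gives $\mu_{2,2}=2$. So $\beta_\star=2$.

For (e), take $\mathcal S=\{(2k,1),(1,3)\}$. Then $b_1=2k$, $b_2\ge4k$, $b_3=1$ and $r=2$. In $\vartheta(b)$, the term $l=3$ equals $k+\frac12$. The terms $l\ge4$ are at least $2k-(2k-1)/3$, which is larger. So $\tCM=k+\frac12$.\qed

\section{Proof of Theorem~\ref{thm:alg}}

\paragraph{Label transformations.}
Choose a nonzero function $T_1:\R\to[-1,1]$ with
\begin{equation*}
\ell_1:=\E[T_1(y)S]\ge\tfrac12\|\E[S\mid y]\|_1 .
\end{equation*}
Define $s\in[0,1)$ by $s/(1-s)=p^\theta\ell_1^2/\E T_1^2$. For this $s$, choose $T_2:\R^2\to[-1,1]$ with
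\begin{equation*}
\ell_2:=\E[T_2(y,X)\chi]\ge\tfrac12\|h_s\|_1 .
\end{equation*}
By approximating the signs of the two conditional expectations, we can take $T_1$ and $T_2$ continuous and piecewise linear. They do not depend on $d$.

We claim that $\Lambda(s)\ge cp^{-\theta}$. If $b_1=\infty$, this follows from $\Lambda(s)\ge\Lambda(0)$. Otherwise Lemma~\ref{lem:edge}, applied at overlap zero, gives $\ell_1^2\ge cp^{1-b_1}$, so $s/(1-s)\ge cp^{\theta+1-b_1}$. If $b_1\le r$, then $s\to1$ and \eqref{eq:near1} applies. If $b_1\ge r+1$, then $s\ge cp^{1-a}$, and we use \eqref{eq:scaled} and monotonicity. This proves the claim. The two parts of Lemma~\ref{lem:edge} now give
\begin{equation}\label{eq:ell2}
\ell_2\ge cp^{-\theta/2}.
\end{equation}

\paragraph{The estimator.}
From the first $n_1=\lceil p^\theta d\rceil$ samples compute $\bs u=n_1^{-1}\sum_iT_1(y_i)\bx_i$ and $\hat{\bs u}=\bs u/\|\bs u\|$. Let $\bs P$ be the projector onto $\hat{\bs u}^\perp$. From the remaining $n_2$ samples compute
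\begin{equation*}
\bs M=\frac1{n_2}\sum_iT_2(y_i,\hat{\bs u}\cdot\bx_i)\,\bs P(\bx_i\bx_i^\top-\bI_d)\bs P .
\end{equation*}
The rows of $\hat\bW$ are the $p$ eigenvectors of $\bs M$ whose eigenvalues are largest in absolute value.

\paragraph{Analysis.}
Fix $p$ and let $d\to\infty$. Put $\bar\bW=(\bW^\star\bW^{\star\top})^{-1/2}\bW^\star$, so that $\bar\bW\bx\sim\cN(0,\bI_p)$. We have $\bW^\star\bW^{\star\top}\to\bI_p$ in probability. By Lusin's theorem, the labels computed from $\bW^\star\bx$ and from $\bar\bW\bx$ therefore differ by $o(1)$ in probability.

By the law of large numbers and exchangeability, $\bar\bW\bs u\to\ell_1\one/\sqrt p$. Given $\bW^\star$ and the labels, the component of $\bs u$ orthogonal to the rows of $\bar\bW$ is Gaussian, and its squared norm tends to $p^{-\theta}\E T_1^2$. Hence $\bar\bW\hat{\bs u}\to\sqrt{s/p}\,\one$.

Condition on $\bW^\star$ and $\hat{\bs u}$. For a fresh sample, $(\bar\bW\bx,y,\hat{\bs u}\cdot\bx)$ converges in law to $(\bz,y,X)$. The weight $T_2$ depends on $\bx$ only through $\bar\bW\bx$ and $\hat{\bs u}\cdot\bx$. So $\E[T_2(\bx\bx^\top-\bI_d)]$ is supported on the span of $\hat{\bs u}$ and the rows of $\bar\bW$, and $\E\bs M$ has rank at most $p$.

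For a unit vector $\bs v\perp\one$, permutation symmetry gives
\begin{equation*}
\E[T_2(y,X)(\bz\bz^\top-\bI_p)]\bs v=\ell_2\bs v,\qquad\E[T_2(y,X)\,\zeta\,(\bs v\cdot\bz)]=0 .
\end{equation*}
Let $\bs w=\bar\bW^\top\bs v$. Since $\bs P\bs w=\bs w+o(1)$, it follows that $(\E\bs M)\bs w=\ell_2\bs w+o(1)$, uniformly in $\bs v$.

As $|T_2|\le1$, the quadratic form of each summand of $\bs M$ at a unit vector is subexponential, with an absolute constant. For $n_2\ge d$, Bernstein's inequality and a union bound over a $\frac14$-net of the sphere give
\begin{equation*}
\|\bs M-\E\bs M\|_{\rm op}\le\delta:=C\sqrt{d/n_2}
\end{equation*}
with probability $1-o_d(1)$. By \eqref{eq:ell2}, we can choose $C_\varepsilon$, independently of $p$, so that $\delta\le\varepsilon\ell_2/4$.

By Weyl's inequality, all but $p$ eigenvalues of $\bs M$ lie in $[-\delta,\delta]$. Let $\bs w'$ be the component of $\bs w$ orthogonal to the rows of $\hat\bW$. Then
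\begin{equation*}
(\ell_2-\delta)\|\bs w'\|\le\|(\bs M-\ell_2\bI_d)\bs w\|\le\delta+o(1),
\end{equation*}
so $\|\bs w'\|\le\varepsilon/2$ for large $d$. Since $\bW^{\star\top}\bs v=\bs w+o(1)$, the theorem follows.\qed

\end{document}
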